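\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\title{Stopping Greedy at a Random Budget: A Short Proof for\\
Adaptive Seed Selection in Incentivized Social Advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incentivized social advertising, one budget $B$ pays both the seed users who endorse an ad
and the platform that hosts it. The platform's revenue is the smaller of two amounts: the value
of the engagements, and the money left after the seeds are paid. Tang and Yuan showed that a fair
coin toss between an adaptive greedy policy and the best single seed earns at least a
$(1-\frac CB)\frac{1-e^{-C/B}}{2}$ fraction of the optimal adaptive revenue, where $C$ is the
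larger of $B/2$ and the highest seed cost. We give a short, self-contained proof of this theorem,
for the same policy and the same ratio. The proof interrupts the greedy policy once, at an
exponentially distributed distance from its spending limit, and switches to the optimal policy.
It needs no recurrence, no discretization of costs and no external approximation theorem. We also
give a short proof of their non-adaptive guarantee, with a slightly better constant.
\end{abstract}

\section{Introduction}

A promoted post can travel well beyond the users who first see it, because each engagement
exposes it to new followers. Platforms exploit this by paying a few users, called \emph{seeds},
to endorse an ad, and then charging the advertiser for every engagement that follows. In the model
of \citet{TY21}, both charges come out of a single budget $B$. If a seed set $S$ costs $c(S)$ and
generates a random number $g(S,\Phi)$ of engagements, each priced at one unit, then the platform
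expects to earn
\[
f_{exp}(S)=\E\big[\min\{g(S,\Phi),\,B-c(S)\}\big].
\]
An extra seed can lower this quantity, and can even make it negative. The main theorem of
\citet[Theorem~5]{TY21} says that a simple policy nevertheless competes with the best adaptive
policy, which may watch each cascade before choosing the next seed. This paper gives a simpler
proof of that theorem.

\medskip\noindent\textbf{Our Results:}
\begin{itemize}
\item In the non-adaptive setting, we show that the algorithm of Tang and Yuan has approximation
ratio $1/10$ (Theorem~\ref{thm:non}). This implies their ratio $\frac{1-e^{-1/2}}{4}\approx0.098$.
The proof compares the greedy solution with the optimum only once, when the greedy run ends.

\item In the adaptive setting, we prove their main theorem for the same policy, with the same
ratio and for real-valued costs (Theorem~\ref{thm:main}). Again there is one comparison, but now
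it takes place at a random spending level $Z$. It bounds the optimum by a weighted sum of the
greedy gains, and we choose $Z$ so that every weight has mean at most one. The factor
$1-e^{-C/B}$ is just the probability that $Z\ge0$.

\item If the coin in their policy may be biased, even the random level is unnecessary, and the
ratio improves slightly (Corollary~\ref{cor:bias}).
\end{itemize}
Section~\ref{sec:adaptive}, which proves the main theorem, does not depend on
Section~\ref{sec:non}.

\section{Related Work}

\paragraph{Influence Maximization and Social Advertising.}
The live-edge view of cascades that we use comes from \citet{KKT03}. \citet{GK11} introduced
adaptive submodularity and established it for the cascade and feedback model considered here.
Revenue maximization with paid seeds was formulated by \citet{ABLL17} and studied further by
\citet{Han21}. The objective and both algorithms in this paper are due to \citet{TY21}. Their
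adaptive proof first shows that the number of engagements, capped at $B$, is adaptive submodular,
using a coupling of restricted realizations and a case analysis of the cap. It then applies a
theorem on the cost-sensitive adaptive greedy policy \citep[Theorem~2]{TY20}. We replace the first
step by the explicit formula~\eqref{eq:gain}, which \citet[Equation~(5)]{THX19} used for seed
minimization. We replace the second by the random interruption. We keep their two closing steps:
the first rejected seed is charged to the best singleton, and capped engagements are converted
into revenue by~\eqref{eq:sandwich}.

\paragraph{Submodular Optimization.}
The classical analysis of greedy selection bounds the gap to the optimum by the current marginal
gain and solves the resulting recurrence \citep{NWF78}. Under a knapsack constraint, the greedy
solution is paired with the best singleton \citep{W82,KMN99}. For an adaptive policy, the cost of
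the $i$th selection is random and may be correlated with the gap, so this recurrence cannot simply
be averaged. \citet{GK11} and \citet{YT16} therefore split each selection into unit-cost time
slots, define randomized truncations of the policy, and run the recurrence over slots.
\citet{P20} gives a differential analysis that also covers random costs.

Our Lemma~\ref{lem:switch} is a form of the classical gap bound, proved by the policy
concatenation of \citet{GK11}. What differs is its use. We average it over the point of
interruption and evaluate the average within a single realization, where all costs are fixed
numbers. The exponential density is the integrating factor of the usual recurrence, and similar
weights appear in the analyses of \citet{DJK13} and \citet{HFWK19}. A single comparison at the end
of the run, which we use for Theorem~\ref{thm:non} and Corollary~\ref{cor:bias}, is a known
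technique. See, for example, \citet{AFLLR22}, who also use a biased coin.

\section{Preliminaries and Problem Statement}

\subsection{Engagement Propagation Model}
The network is a directed graph on a set $\V$ of $n$ users. Each edge is labeled \emph{live} with
its own known probability and \emph{blocked} otherwise, independently of the other edges. A
\emph{realization} $\phi$ lists all the labels, and $\Phi$ is the random realization. A seed set
$S$ \emph{engages} the users reachable from $S$ along live paths, including $S$ itself. Their
number is $g(S,\phi)$.

\subsection{Business Model}
Recruiting user $u$ costs $c(u)$, where $0<c(u)\le B$.\footnote{Both bounds are implicit in
\citet{TY21}. The greedy rule divides by $c(u)$. Users who cost more than $B$ must be discarded:
if such a user were the only one, the policy below would lose money while the optimum is zero.}
Let $c(S)=\sum_{u\in S}c(u)$. The \emph{revenue} and the \emph{capped engagement} of $S$ are
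\[
f(S,\phi)=\min\{g(S,\phi),B-c(S)\},\qquad h(S,\phi)=\min\{g(S,\phi),B\}.
\]
Since $\beta\min\{g,B\}\le\min\{g,\beta B\}$ for $\beta\in[0,1]$, we have
\begin{equation}\label{eq:sandwich}
\Big(1-\frac{c(S)}{B}\Big)\,h(S,\phi)\;\le\;f(S,\phi)\;\le\;h(S,\phi)
\qquad\text{whenever }c(S)\le B.
\end{equation}

For $A\subseteq\V$, let $r(u,A,\phi)$ count the users reachable from $u$ along live paths that
avoid $A$; it is zero if $u\in A$. If $A$ is the set engaged by $S$, then no live edge goes from
$A$ to $\V\setminus A$. Adding $u$ to $S$ therefore engages exactly $r(u,A,\phi)$ new users, and
\begin{equation}\label{eq:gain}
h(S\cup\{u\},\phi)-h(S,\phi)=\min\{r(u,A,\phi),\,(B-|A|)^+\},
\end{equation}
where $x^+=\max\{x,0\}$. Both terms in this minimum are nonnegative and can only decrease as $A$
grows. In particular, $h(\cdot,\phi)$ is monotone and submodular.

\subsection{Seed Selection Problems}
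The \emph{non-adaptive} problem asks for a set $S$ with $c(S)\le B$ that maximizes
$f_{exp}(S)=\E[f(S,\Phi)]$. Let $S^*$ be an optimal set.

In the \emph{adaptive} problem, a policy $\pi$ selects seeds one at a time and decides when to
stop. On selecting $u$, it observes the labels of all edges whose tails are reachable from $u$
along live paths. Write $\V(\pi,\phi)$ for its final seed set, and let
\[
f_{avg}(\pi)=\E[f(\V(\pi,\Phi),\Phi)],\qquad h_{avg}(\pi)=\E[h(\V(\pi,\Phi),\Phi)].
\]
Let $\pi^*$ maximize $f_{avg}$ among the policies that spend at most $B$ on seeds with probability
one. A randomized policy is a mixture of deterministic ones, so we may take $\pi^*$ to be
deterministic. Throughout, ties are broken by an arbitrary fixed rule.

\section{Non-Adaptive Seed Selection Problem}\label{sec:non}

\paragraph{Design of the Algorithm.}
Let $\V(x)=\{u\in\V: c(u)\le x\}$ and $l(S,y)=\E[\min\{g(S,\Phi),B-y\}]$. The procedure
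$\textsf{Greedy}(x,y)$ repeatedly adds the unselected user of $\V(x)$ with the largest marginal
gain in $l(\cdot,y)$ per unit cost. It stops when no user remains or when that user would take the
total cost above $x$. Let $v(x,y)$ maximize $l(\{u\},y)$ over $u\in\V(x)$, if this set is
nonempty.

Call a user \emph{expensive} if she costs more than $B/2$. Algorithm~2 of \citet{TY21} forms the
candidates $\textsf{Greedy}(x,y)$ and $\{v(x,y)\}$ for $(x,y)=(B/2,0)$, and for
$(x,y)=(c(u),c(u))$ with $u$ expensive. It returns the candidate with the largest expected revenue.
Let $R$ be that revenue, and abbreviate $l(S)=l(S,0)=\E[h(S,\Phi)]$.

\paragraph{Performance Analysis.}
We first bound the value of sets with no expensive user.

\begin{lemma}\label{lem:cheap}
Every $O\subseteq\V(B/2)$ satisfies $l(O)\le\big(2+8c(O)/B\big)R$.
\end{lemma}
\begin{proof}
Let $S$ be the output of $\textsf{Greedy}(B/2,0)$. By~\eqref{eq:sandwich}, $l(S)\le2R$, which
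settles the case $S=\V(B/2)$. Otherwise, let $s$ be the user at which the procedure stops, and let
$\lambda$ be her gain per unit cost at that time. Again by~\eqref{eq:sandwich},
$l(\{s\})\le l(\{v(B/2,0)\})\le2R$. Every member of $S$ was preferred to $s$, so by submodularity
it gained at least $\lambda$ per unit cost. Hence
\[
\lambda B/2\le\lambda\,c(S\cup\{s\})\le l(S\cup\{s\})\le l(S)+l(\{s\})\le4R.
\]
No user of $O$ gains more than $\lambda$ per unit cost on top of $S$. Thus
$l(O)\le l(S)+\lambda c(O)\le2R+8Rc(O)/B$.
\end{proof}

\begin{theorem}\label{thm:non}
The algorithm satisfies $R\ge\frac1{10}f_{exp}(S^*)\ge\frac{1-e^{-1/2}}{4}f_{exp}(S^*)$.
\end{theorem}
\begin{proof}
If $S^*$ has no expensive user, then $f_{exp}(S^*)\le l(S^*)\le10R$ by Lemma~\ref{lem:cheap}.
Otherwise $S^*=O\cup\{u\}$ with $u$ expensive and $c(O)<B/2$, so $l(O)\le6R$. The candidate
$v=v(c(u),c(u))$ costs at most $c(u)$, so
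$l(\{u\},c(u))\le l(\{v\},c(u))\le f_{exp}(\{v\})\le R$. Since
$g(S^*,\phi)\le g(O,\phi)+g(\{u\},\phi)$ and $B-c(S^*)\le B-c(u)$, we get
$f_{exp}(S^*)\le l(O)+l(\{u\},c(u))\le7R$.
\end{proof}

\section{Adaptive Seed Selection Problem}\label{sec:adaptive}

For a user $u$ and a fixed set $A\subseteq\V$, define
\[
\Delta(u\mid A)=\E\big[\min\{r(u,A,\Phi),\,(B-|A|)^+\}\big].
\]
This is nonnegative, nonincreasing in $A$, and zero when $u\in A$. Let
$C=\max\{\max_{u\in\V}c(u),\frac B2\}$ and $\alpha=\min\{\frac12,1-\frac CB\}=1-\frac CB$.

\paragraph{Design of the Policy $\pi^s$.}
The policy $\pi^s$ runs one of the following two policies, each with probability $1/2$.
\begin{itemize}
\item $\pi^1$ repeatedly selects the unselected user $u$ that maximizes $\Delta(u\mid A)/c(u)$,
where $A$ is the set engaged so far. It stops when no user remains or when that user would take
the total cost above $C$.
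\item $\pi^2$ selects a single user $u$ that maximizes $f_{exp}(\{u\})$.
\end{itemize}
Lemma~\ref{lem:score} shows that $\Delta(u\mid A)$ is the conditional expected gain in $h$, so
$\pi^s$ is exactly the policy of \citet{TY21}.

\paragraph{Performance Analysis.}
When a policy selects $u$ while the engaged set is $A$, we call $\Delta(u\mid A)$ the \emph{score}
of that selection. The first lemma applies to any deterministic policy with a bounded number of
steps, even one that overspends or selects a user twice.

\begin{lemma}\label{lem:score}
The score of a selection is its expected gain in $h$, conditional on the run so far. Consequently,
$h_{avg}(\pi)$ is the expected total score of $\pi$.
\end{lemma}
\begin{proof}
If the engaged set is $A$, the policy has observed exactly the labels of the edges with tails in
$A$, and every realization with these labels produces the same run so far. Conditioning on the run
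is thus conditioning on these labels. The variable $r(u,A,\Phi)$ depends only on the other edges,
so its distribution is unchanged, and~\eqref{eq:gain} gives the first claim. Summing over the
steps and taking expectations gives the second.
\end{proof}

Now let the greedy rule of $\pi^1$ continue, with no spending limit, until it has selected all
users. Let $s_1,\dots,s_n$ be its selections, $c_i=c(s_i)$ their costs and $\Delta_i$ their
scores. Put $b_0=0$ and $b_i=c_1+\dots+c_i$. All of these are functions of $\Phi$, and $\pi^1$
selects precisely the users $s_i$ with $b_i\le C$. For real $z$, define the weights
\[
w_i(z)=\begin{cases}
1 & \text{if } b_i\le z,\\
B/c_i & \text{if } b_{i-1}\le z<b_i,\\
0 & \text{if } z<b_{i-1}.
\end{cases}
\]

\begin{lemma}\label{lem:switch}
For every $z\ge0$, we have $f_{avg}(\pi^*)\le\E\big[\sum_{i=1}^n w_i(z)\Delta_i\big]$.
\end{lemma}
\begin{proof}
Consider a policy with two stages. The first selects the users $s_i$ with $b_i\le z$, which is
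$\pi^1$ with limit $z$ in place of $C$. The second runs $\pi^*$ from its beginning, showing it
only the feedback from its own selections. The final seed set contains $\V(\pi^*,\Phi)$. Since $h$
is monotone and $h\ge f$, Lemma~\ref{lem:score} shows that the expected total score is at least
$f_{avg}(\pi^*)$.

The first stage scores $\sum_{i:\,b_i\le z}\Delta_i$. If it selects everyone, the second stage
scores zero. Otherwise, let $j$ be the index with $b_{j-1}\le z<b_j$, and let $A$ be the set
engaged by the first stage. The engaged set only grows, so a user $u$ selected in the second stage
scores at most $\Delta(u\mid A)$. This is zero if $u\in A$, and at most $c(u)\Delta_j/c_j$
otherwise, by the greedy choice of $s_j$. As $\pi^*$ spends at most $B$, the second stage scores
at most $(B/c_j)\Delta_j$. In both cases the total score is at most $\sum_i w_i(z)\Delta_i$.
\end{proof}

The main theorem follows by choosing $z$ at random.

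\begin{theorem}[\citealp{TY21}, Theorem~5]\label{thm:main}
The policy $\pi^s$ satisfies
$f_{avg}(\pi^s)\ge\alpha\,\dfrac{1-e^{-C/B}}{2}\,f_{avg}(\pi^*)$.
\end{theorem}
\begin{proof}
Let $Z=C-T$, where $T$ is exponential with mean $B$ and independent of $\Phi$. Its distribution
function is $F(z)=\min\{1,e^{(z-C)/B}\}$, so $\Pr[Z\ge0]=1-e^{-C/B}$ and its density at $z$ is at
most $F(z)/B$. Fix a realization. On the interval $[b_{i-1},b_i)$, which has length $c_i$, the
density is at most $F(b_i)/B$. Hence
\[
\E_Z[w_i(Z)]\;\le\;\big(1-F(b_i)\big)+\frac{B}{c_i}\cdot c_i\cdot\frac{F(b_i)}{B}\;=\;1.
\]
Moreover, $w_i(Z)=0$ if $b_{i-1}>C$, because $Z\le C$. Apply Lemma~\ref{lem:switch} with $z=Z$
when $Z\ge0$, and note that all weights vanish when $Z<0$. Averaging over $Z$ gives
\begin{equation}\label{eq:core}
(1-e^{-C/B})\,f_{avg}(\pi^*)
\;\le\;\E_\Phi\Big[\sum_{i=1}^n\E_Z[w_i(Z)]\,\Delta_i\Big]
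\;\le\;\E\Big[\sum_{i:\,b_{i-1}\le C}\Delta_i\Big].
\end{equation}
The last sum consists of the scores of $\pi^1$ and at most one more score. That score is at most
$\max_u\Delta(u\mid\emptyset)=\max_u\E[h(\{u\},\Phi)]$. Both $\pi^1$ and every singleton cost at
most $C$, so Lemma~\ref{lem:score} and~\eqref{eq:sandwich} give
\begin{equation}\label{eq:pay}
\alpha\,\E\Big[\sum_{i:\,b_{i-1}\le C}\Delta_i\Big]
\;\le\;\alpha\,h_{avg}(\pi^1)+\alpha\max_{u\in\V}\E[h(\{u\},\Phi)]
\;\le\;f_{avg}(\pi^1)+f_{avg}(\pi^2).
\end{equation}
The right side equals $2f_{avg}(\pi^s)$, and the theorem follows from~\eqref{eq:core}
and~\eqref{eq:pay}.
\end{proof}

The variable $Z$ occurs only in the analysis. If we are free to change the coin, the fixed choice
$z=C$ is already enough. The short proof is in the appendix.

\begin{corollary}\label{cor:bias}
Running $\pi^1$ with probability $\frac{B+C}{2B+C}$, and $\pi^2$ otherwise, achieves the ratio
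$\alpha\frac{C}{2B+C}\ge\alpha\frac{1-e^{-C/B}}{2}$.
\end{corollary}

When no user costs more than $B/2$, Theorem~\ref{thm:main} gives $\frac{1-e^{-1/2}}{4}$ and
Corollary~\ref{cor:bias} gives $\frac1{10}$.

\section{Conclusion}
The adaptive guarantee of Tang and Yuan follows from an explicit formula for the gain of a seed
and one randomly placed switch to the optimal policy. The proof uses only two features of the
cascade model: extra seeds never reduce the number of engagements, and the conditional expected
gain of a user in $h$ never increases during a run. It therefore applies unchanged to any other
model with these two features. We have not tried to optimize the constants.

\section{Appendix}
\subsection{Proof of Corollary~\ref{cor:bias}}
Take $z=C$ in Lemma~\ref{lem:switch}. Suppose that some index $j$ satisfies $b_{j-1}\le C<b_j$.
The user $s_j$ was available at every step $i\le j$ with score at least $\Delta_j$, so
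$\Delta_i\ge c_i\Delta_j/c_j$. Summing over $i\le j$ and using $b_j>C$ gives
$(B/c_j)\Delta_j\le(B/C)\sum_{i\le j}\Delta_i$. If there is no such $j$, this term is absent from
the weighted sum. Therefore
\[
f_{avg}(\pi^*)\le h_{avg}(\pi^1)+\frac BC\,\E\Big[\sum_{i:\,b_{i-1}\le C}\Delta_i\Big].
\]
Multiplying by $\alpha C$ and using~\eqref{eq:sandwich} and~\eqref{eq:pay}, we obtain
\[
\alpha C\,f_{avg}(\pi^*)\le(B+C)f_{avg}(\pi^1)+Bf_{avg}(\pi^2).
\]
Dividing by $2B+C$ gives the stated ratio. Finally, with $x=C/B$, the inequality
$\frac{x}{2+x}\ge\frac{1-e^{-x}}{2}$ is a rearrangement of $\tanh(x/2)\le x/2$. \qed

\end{document}
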